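# ON EQUAL ALLOCATION IN A GENERALIZED TWO-STAGE BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

Key Words: two-armed Bernoulli bandit; two-stage decision; equal allocation; beta-binomial distribution.

## ABSTRACT

For the two-stage Bernoulli bandit with priors $Beta(\alpha,\beta)$ and $Beta(c\alpha,c\beta)$, Yue proved that equal first-stage allocation is never optimal when $c=1$, and conjectured the same for $c>1$. We prove the conjecture, for every $c$ and every horizon, whenever $\alpha$ and $\beta$ exceed an absolute constant. We also prove it for arbitrary $\alpha$ and $\beta$ when $(c-1)\max(\alpha,\beta)\le 1/3$. Some restriction is necessary: for an open set of parameters, every optimal strategy uses equal allocation once the horizon is large.

## 1. INTRODUCTION AND NOTATION

In a two-stage bandit, $N$ patients are to be treated with one of two treatments, or arms. In the first stage, $K_1$ patients receive arm 1 and $K_2$ receive arm 2. All remaining patients receive the arm with the larger posterior mean. A strategy $(K_1,K_2)$ is optimal if it maximizes the expected number of successes.

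Pearson (1) conjectured that $K_1=K_2$ is never optimal for identical arms. Yue (2) studied independent priors $Beta(\alpha,\beta)$ and $Beta(c\alpha,c\beta)$, $c\ge1$, for the success probabilities $\theta_1$ and $\theta_2$. In this model Yue (3) proved Pearson's conjecture, which is the case $c=1$, and conjectured that the conclusion persists for $c>1$.

Related work does not decide this question. Cheng and Berry (4) studied the structure of optimal multistage designs, and Hardwick and Stout (5) showed how to compute them. Cheng, Su and Berry (6) and Stallard et al. (7) approximated the optimal sample sizes to the leading order $\sqrt N$, which cannot distinguish $K_1=K_2$ from $K_1=K_2+1$. For normal responses, Feit and Berman (8) showed that the less known arm receives more observations. Their model has no lattice effect, however, and it gives identical arms equal samples.

In this paper we prove Yue's conjecture for every horizon in two regions. The first is $(c-1)\max(\alpha,\beta)\le1/3$, which contains the theorem of (3) (Theorem 1). The second is $\min(\alpha,\beta)\ge\alpha_0$ with $c$ arbitrary, where $\alpha_0$ is an absolute constant (Theorem 2). We then find the function that governs $K_1-K_2$ for large $N$ (Theorem 3), and use it to show that the unrestricted conjecture is false (Theorem 4). As in (3), the two-armed results rest on one-armed calculations, which are given in Section 2. Sections 3 and 4 treat arbitrary and large horizons, respectively.

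Put $m=\alpha+\beta$, $\mu=\alpha/m$ and $D=(c-1)m$. Let $X_k$ and $Y_k$ be the posterior means of arms 1 and 2 after $k$ observations. Both have expectation $\mu$. The utility of a strategy is
$$U(K_1,K_2)=N\mu+(N-K_1-K_2)V(K_1,K_2),$$
where
$$V(K_1,K_2)=E(X_{K_1}-Y_{K_2})^+=E(Y_{K_2}-X_{K_1})^+=\tfrac12E|X_{K_1}-Y_{K_2}|.$$
By Jensen's inequality $V$ is non-decreasing in each argument. It is unchanged when $\alpha$ and $\beta$ are interchanged. We assume $N\ge2$ throughout. Since $V(1,0)>0$, an optimal strategy has $0<K_1+K_2<N$.

**Lemma 1.** Suppose an optimal strategy has total $T=K_1+K_2$ and value $V=V(K_1,K_2)$. Let two strategies have values $V',V''>0$, and totals either both equal to $T$, or equal to $T+1$ and $T-1$. Then
$$\frac1{V'}+\frac1{V''}\ge\frac2V,\qquad\text{equivalently}\qquad V'+V''-2V\le\frac{(V'-V'')^2}{V'+V''}.$$

Proof: If the totals are $T'$ and $T''$, add the inequalities $(N-T)V/V'\ge N-T'$ and $(N-T)V/V''\ge N-T''$. □

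Lattice effects will be expressed through the even, periodic, 1-Lipschitz function
$$g(x)=\{x\}(1-\{x\})=\frac16-\sum_{j\ge1}\frac{\cos2\pi jx}{\pi^2j^2},\tag{1.1}$$
where $\{x\}$ is the fractional part. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. The constant $C$ may change from line to line.

## 2. ONE-ARMED BANDIT CASE

Let $S_k$ be the number of successes in $k$ observations on arm 1. Put $P_k(i)=P(S_k=i)$ for all integers $i$, and $\nu_k=m+k$, so that $X_k=(\alpha+S_k)/\nu_k$. Against a known arm with success probability $y$, the second-stage advantage is $u_k(y)=E(X_k-y)^+$.

The first lemma gives the value of one more observation. Its case $z=0$ is the fact behind Theorem 1 of Yue (3).

**Lemma 2.** For $y\in[0,1]$, write $\nu_{k+1}y-\alpha=i+z$ with $i$ an integer and $0\le z<1$. Let $x=(\alpha+i)/\nu_k$. Then
$$u_{k+1}(y)-u_k(y)=\frac{P_k(i)M(x,z)}{\nu_{k+1}},\qquad M(x,z)=\min\{x(1-z),\,z(1-x)\}.$$

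Proof: Given $S_k=j$, the variable $X_{k+1}$ has mean $X_k$ and takes the values $(\alpha+j)/\nu_{k+1}$ and $(\alpha+j+1)/\nu_{k+1}$. Jensen's inequality is an equality unless $y$ lies between them, which forces $j=i$. In that case the gap is $[x(1-z)-(x-z)^+]/\nu_{k+1}$. □

Next we sum these increments, with an error that is uniform in the prior. Fix $K$, and let $n=m+K$, $\lambda=K\mu$ and $\sigma^2=Var(X_K)$. Let $p_k$ be the piecewise linear function with value $\nu_kP_k(i)$ at $(\alpha+i)/\nu_k$. It is the density of $X_k$ plus an independent triangular variable on $[-1/\nu_k,1/\nu_k]$. Write $p=p_K$.

**Lemma 3.** Let $L\ge1$, $4\le\alpha\le\beta$, $\lambda\ge4L^2$ and $|k-K|\le LK/\sqrt\lambda$. The following hold for $y\in[0,1]$, with constants depending only on $L$.

(a) We have $p_k\le C/\sigma$. The functions $p_k(y)$ and $y(1-y)p_k(y)$ have Lipschitz constants at most $C/\sigma^2$ and $C\mu/\sigma^2$.

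(b) We have $|p_k-p|\le Cm/\lambda$.

(c) We have
$$2[u_k(y)-u_K(y)]=p(y)\left[y(1-y)\Big(\frac1n-\frac1{\nu_k}\Big)+\frac{g(\nu_ky-\alpha)-g(ny-\alpha)}{n^2}\right]+O\Big(\frac{|k-K|(y+\mu)m}{\lambda n^2}\Big).$$

(d) If $\alpha,\lambda\to\infty$, then $\sigma p(\mu+\sigma z)$ tends to the standard normal density $\phi(z)$, uniformly and in $L^1$.

Proof: Put $s=n\sigma$. The variance formulas give
$$s^2\asymp\lambda n/m=\lambda+\lambda^2/\alpha,\qquad \sigma\le\mu/\sqrt\alpha.\tag{2.1}$$

(a) The ratio $P_k(i+1)/P_k(i)=(k-i)(\alpha+i)/[(i+1)(\beta+k-i-1)]$ is decreasing, so $P_k$ is log-concave. A log-concave mass function with maximum $A$ is at most $A/2$ at distance $\lceil2/A\rceil$ from its mode. It is therefore at most $CAe^{-Ad/C}$ at distance $d$. This bound and Chebyshev's inequality give $A\asymp1/s$, and show that the mode is within $O(s)$ of the mean. We obtain the case $r=0$ of
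$$|\Delta^rP_k(i)|\le Cs^{-1-r}e^{-|i-k\mu|/(Cs)},\qquad r=0,1,2,\tag{2.2}$$
where $\Delta$ is the forward difference.

Let $Q$ be the beta-binomial mass function with $k+1$ trials and parameters $(\alpha-1,\beta-1)$. Its mean and variance are
$$e=\frac{(k+1)(\alpha-1)}{m-2}=k\mu+O(s),\qquad v=\frac{(k+1)(\alpha-1)(\beta-1)(\nu_k-1)}{(m-2)^2(m-1)}\asymp s^2.$$
Direct substitution gives the classical Rodrigues relation for Hahn weights,
$$\Delta P_k(i)=-(i+1-e)Q(i+1)/v.$$
Applying it once and twice proves (2.2) for $r=1,2$. Since $\nu_ky-\alpha-k\mu=\nu_k(y-\mu)$ and $\sigma\le\mu$, part (a) follows.

(b) Let $q_k=(k+1)P_k$, extended by linear interpolation. Exchangeability gives
$$q_k(i)=q_{k+1}(i)+v_i\Delta q_{k+1}(i),\qquad v_i=(i+1)/(k+2).$$
Put $\xi=\nu_ky-\alpha$ and $i=\lfloor\xi\rfloor$. Then $q_k(\xi)-q_{k+1}(\xi)$ is a convex combination of the numbers $v_j\Delta q_{k+1}(j)$, $j=i,i+1$. Similarly, $q_{k+1}(\xi+y)-q_{k+1}(\xi)$ is a convex combination of the numbers $y\Delta q_{k+1}(j)$.

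For these $j$ we have $|y-v_j|\le C(m|y-\mu|+1)/K$. Hence (2.1) and (2.2) give
$$|q_{k+1}(\xi+y)-q_k(\xi)|\le C\Big(\frac{\lambda}{s^3}+\frac{m\sigma+1}{s^2}\Big)\le\frac{C\sqrt\lambda}{s^2}.$$
Summing over at most $LK/\sqrt\lambda$ steps yields $|q_k(\nu_ky-\alpha)-q_K(ny-\alpha)|\le CK/s^2$.

Now $p_k(y)=\frac{\nu_k}{k+1}q_k(\nu_ky-\alpha)$. The factor $\nu_k/(k+1)$ is $O(n/K)$ and varies by $O(m/(K\sqrt\lambda))$, while $q_k\le CK/s$. Thus
$$|p_k-p|\le Cn/s^2+Cm/(s\sqrt\lambda)\le Cm/\lambda.$$

(c) In Lemma 2 we have $|x-y|\le1/\nu_k$. Therefore $\nu_kP_k(i)=p(y)+O(m/\lambda)$ and $M(x,z)=M(y,z)+O(1/n)$. Moreover $0\le M(y,z)\le y$ and
$$2M(y,z)=y(1-y)+g(z)-g(z-y).$$
Since $p/n\le C/s\le C\mu m/\lambda$, it follows that
$$2\nu_k\nu_{k+1}[u_{k+1}(y)-u_k(y)]=p(y)\big[y(1-y)+g(\nu_{k+1}y-\alpha)-g(\nu_ky-\alpha)\big]+O\big((y+\mu)m/\lambda\big).$$
Divide by $\nu_k\nu_{k+1}$ and sum. Summation by parts in the $g$ terms produces an error $O(p(y)|k-K|/n^3)$, which is within the stated bound.

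(d) Write $S_K-\lambda=(S_K-K\theta_1)+K(\theta_1-\mu)$. The second term is asymptotically normal because $\alpha,\beta\to\infty$. Since $\theta_1/\mu\to1$ in probability, the first term is, conditionally on $\theta_1$, asymptotically normal with variance $\lambda(1-\mu)$. Hence $(X_K-\mu)/\sigma$ is asymptotically standard normal. By (a) the rescaled densities are uniformly Lipschitz, so they converge uniformly. Scheffé's lemma gives convergence in $L^1$. □

For a fixed prior we need an expansion that also allows small $\alpha$ and $\beta$. Let $f$ and $F$ be the prior density and distribution function. Put $e_K(y)=P(X_K\le y)-F(y)$ and $\psi(x)=\frac12-\{x\}$.

**Lemma 4.** Fix $\alpha,\beta>0$ and let $K\to\infty$. Then $|ne_K|\le Cf$ on $(0,1)$, and, uniformly on compact subsets of $(0,1)$,
$$ne_K(y)=f(y)\big[\psi(ny-\alpha)+m(y-\mu)/2\big]+o(1).$$

Proof: Let $i=\lfloor ny-\alpha\rfloor$. If $0\le i<K$, then $P(X_K\le y)=EF(B)$, where $B\sim Beta(i+1,K-i)$ is a uniform order statistic. We have
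$$(K+1)E(B-y)=\psi(ny-\alpha)+(m-1)y-\alpha+\tfrac12.$$
Also $nE(B-y)^2\to y(1-y)$, and the usual beta moment bounds give $E(B-y)^q\le C_q(y/n)^{q/2}$ for even $q$. Taylor's formula and the identity $y(1-y)f'(y)=[\alpha-1-(m-2)y]f(y)$ give the expansion.

For the bound, by symmetry we may take $y\le1/2$. If $y<\alpha/n$, then $|e_K(y)|=F(y)\le Cy^\alpha\le Cf(y)/n$. Otherwise fix an even $q\ge\max(2,\alpha)$. For $b\in[0,1]$ and $\xi=(b-y)/y$,
$$|F(b)-F(y)-f(y)(b-y)|\le Cy^\alpha(\xi^2+\xi^q).$$
This follows from Taylor's formula when $|\xi|\le1/2$, and from $F(b)\le Cb^\alpha$ otherwise. Taking expectations gives $|e_K(y)|\le Cf(y)/n+Cy^\alpha/(ny)\le Cf(y)/n$. □

## 3. TWO-ARMED BANDIT CASE

A tilde marks the quantities of Section 2 for arm 2. In this section $n=m+K$ and $\tilde n=cm+K=n+D$.

We begin with arms that are not too different. Yue (3) showed that the last observation of $(K,K)$ has no value when $c=1$. For $c>1$ it may have positive value, so we compare it with an additional observation on arm 1.

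**Theorem 1.** If $(c-1)\max(\alpha,\beta)\le1/3$, then $K_1=K_2$ is not optimal for any $N\ge2$.

Proof: Let $K\ge1$, $x_i=(\alpha+i)/n$, $y_i=(c\alpha+i)/\tilde n$, and
$$w_i=P_K(i)\tilde P_K(i),\qquad Z=\sum_iw_ix_i(1-x_i),\qquad\eta=\frac1{3n+1}.$$
We have
$$\tilde n(x_i-y_i)=D(x_i-\mu),\qquad i-Kx_i=m(x_i-\mu).\tag{3.1}$$
Put $b=D\max(\mu,1-\mu)$. Then $b\le\min(D,1/3)$, so $\tilde n|x_i-y_i|<1$ and $b/\tilde n\le b/(n+b)\le\eta$. The inequalities $x-\mu\le(1-\mu)x$ and $\mu-x\le\mu(1-x)$ now give
$$\ell_i:=(1-x_i)(x_i-y_i)^++x_i(y_i-x_i)^+\le\eta x_i(1-x_i).$$

When both arms have $i$ successes, one more observation on arm 1 gains at least $x_i(1-x_i)/(n+1)-\ell_i$. In every other state it gains a non-negative amount. Thus
$$V(K+1,K)-V(K,K)\ge\delta_+:=\Big(\frac1{n+1}-\eta\Big)Z.$$

Lemma 2 for arm 2, together with exchangeability, gives
$$\tilde u_K(x_i)-\tilde u_{K-1}(x_i)\le\tilde P_K(i)\Big[\Big(1-\frac iK\Big)(x_i-y_i)^++\frac iK(y_i-x_i)^+\Big].$$
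If $K=1$ the right side vanishes, so $(1,0)$ is strictly better than $(1,1)$. Assume $K\ge2$. By (3.1) the bracket is at most $\ell_i$, so
$$V(K,K)-V(K,K-1)\le\delta_-:=\eta Z.$$

We also need a lower bound for $V=V(K,K)$. The formula for $P_K(i+1)/P_K(i)$ and (3.1) give, by telescoping,
$$E[X_K-\mu;\,S_K\ge i]=\frac{P_K(i)\,i(1-x_i)}m,\qquad E[X_K-\mu;\,S_K>i]=\frac{P_K(i)(K-i)x_i}m.$$
The event $X_K>y_i$ is $S_K\ge i$ if $x_i>\mu$, and is $S_K>i$ otherwise. In either case the corresponding expectation is at least $P_K(i)Kx_i(1-x_i)/m$. Since $E[Y_K-\mu;\,Y_K<x]\le0$ for every $x$,
$$V\ge E[X_K-\mu;\,X_K>Y_K]\ge KZ/m\ge2Z/(n-2).$$
Consequently
$$\frac{\delta_+}{\delta_-}\Big(1-\frac{2\delta_-}V\Big)\ge\frac{2n}{n+1}\cdot\frac{2n+3}{3n+1}>1.$$
This says that $1/(V+\delta_+)+1/(V-\delta_-)<2/V$. By Lemma 1, $(K,K)$ is not optimal. □

For general $c$ we compare $(K,K)$ with more distant strategies.

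**Theorem 2.** There is an absolute constant $\alpha_0$ such that, if $\min(\alpha,\beta)\ge\alpha_0$, then $K_1=K_2$ is not optimal for any $c\ge1$ and any $N\ge2$.

Proof: Otherwise there is a sequence of problems with $\alpha\le\beta$ and $\alpha\to\infty$, in each of which some $(K,K)$ with $K\ge1$ is optimal. All parameters may vary along the sequence. We pass to subsequences freely. Recall that $\lambda=K\mu$.

*Step 1: $\lambda$ cannot be bounded.* Suppose it is. Then $K/m=\lambda/\alpha\to0$. Let $\xi_k$ be a centered $Binomial(k,\mu)$ variable, and let $\xi,\xi'$ be independent copies of $\xi_K$. For $k\le3K$, we can couple $S_k-k\mu$ with $\xi_k$ with expected error at most $kE|\theta_1-\mu|=o(\lambda)$, and likewise for arm 2. Hence
$$2mV(k,0)=E|\xi_k|+o(\lambda),$$
$$2mV(K,K)=E|\xi-\xi'/c|+o(\lambda)\le E|\xi-\xi'|+o(\lambda).$$
The last inequality holds because $E|\xi-r\xi'|$ is convex in $r$ and smallest at $r=0$.

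Cramér's identity for the energy distance (see Székely and Rizzo (9)), applied to $\xi$ and $-\xi'$, reads
$$E|\xi+\xi'|-E|\xi-\xi'|=\int\big[P(\xi\le x)-P(-\xi\le x)\big]^2dx.\tag{3.2}$$
Optimality gives $V(2K,0)\le V(K,K)$, so this integral is $o(\lambda)$. If $\lambda\to0$, the interval $(-\lambda,\lambda)$ alone contributes at least $2\lambda(1-2\lambda)^2$, which is impossible.

Thus $\lambda$ has a positive limit, and $\xi$ converges to a centered Poisson or binomial law. By (3.2) this law is symmetric. Its third moment then forces $\mu\to1/2$, with $K$ eventually constant. At $\mu=1/2$ we have $E|\xi_{2K-1}|=E|\xi_{2K}|<E|\xi_{2K+1}|$. The strategies $(2K-1,0)$ and $(2K+1,0)$ therefore contradict Lemma 1.

*Step 2: an expansion when $\lambda\to\infty$.* We have $\sigma^2\asymp\lambda/(mn)$, $\tilde\sigma^2\asymp\lambda/(cm\tilde n)$ and $\tilde\sigma\le\sigma=o(\mu)$. We may assume $\tilde\sigma/\sigma\to\kappa\in[0,1]$. Put
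$$\omega=\frac1{\sigma n^2},\qquad\varepsilon=\frac{n\sigma}\lambda\asymp\Big(\frac1\lambda+\frac1\alpha\Big)^{1/2}\to0,\qquad I=\int y(1-y)p(y)\tilde p(y)\,dy.$$
By Lemma 3(a) and (d), $I\asymp\mu/\sigma$ and $V(K,K)\ge V(K,0)\asymp\sigma$. Also $\omega=o(\sigma)$.

Fix $L$, let $t,\tilde t$ be integers in $[0,LK/\sqrt\lambda]$, and put $k=t+\tilde t$. Define $g_j(y)=g(jy-D(y-\mu))$. We claim that
$$2[V(K+t,K-\tilde t)-V(K,K)]=I\,H(t,\tilde t)+\Lambda+O\Big(\omega k\mu\,\frac{\varepsilon cm}{\tilde n}\Big),\tag{3.3}$$
where
$$H(t,\tilde t)=\frac1n-\frac1{n+t}+\frac1{\tilde n}-\frac1{\tilde n-\tilde t},$$
$$\Lambda=\frac{E\big[p(Y_K)(g_t-g_0)(Y_K)\big]}{n^2}+\frac{E\big[\tilde p(X_{K+t})(g_k-g_t)(X_{K+t})\big]}{\tilde n^2}.$$

To see this, write the difference of values as
$$E(u_{K+t}-u_K)(Y_K)+E(\tilde u_{K-\tilde t}-\tilde u_K)(X_{K+t}),$$
and apply Lemma 3(c) to each term. The $g$ terms give exactly $\Lambda$, because $\tilde nY_K-c\alpha$ and $(n+t)X_{K+t}-\alpha$ are integers. For the other terms, add the triangular variables to $Y_K$ and $X_{K+t}$, and use Lemma 3(a) and (b):
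$$E[Y_K(1-Y_K)p(Y_K)]=I+O(m/K),$$
$$E[X_{K+t}(1-X_{K+t})\tilde p(X_{K+t})]=I+O\big(cm\tilde n/(Kn)\big).$$
Since $m/n\le cm/\tilde n$, all the errors contribute $O(kcm/(Kn\tilde n))$. This is the error in (3.3), as $\omega\varepsilon=1/(n\lambda)$.

The same smoothing gives
$$E\tilde p(X_{K+t})\le\frac C\sigma+\frac C{\tilde\sigma^2n}\le\frac C\sigma\Big(1+\frac{\varepsilon\tilde n^2}{n^2}\Big),$$
and hence
$$\Lambda=O(\omega).\tag{3.4}$$

If $D=o(n)$, we can evaluate $\Lambda$. The functions $g_0,g_t,g_k$ then have Lipschitz constants $o(n)$. The quantities $1/(\sigma^2n)$, $1/(\tilde\sigma^2n)$ and $m/\lambda$ are all $o(1/\sigma)$, and $E\tilde p(X_{K+t})=O(1/\sigma)$. Smoothing therefore gives $\Lambda/\omega=\sigma\int p\tilde p\,(g_k-g_0)+o(1)$. By Lemma 3(d),
$$\frac\Lambda\omega=\int\phi(z)\phi(\kappa z)\big[g(k\mu+(k-D)\tilde\sigma z)-g(D\tilde\sigma z)\big]dz+o(1).\tag{3.5}$$

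*Step 3: a better strategy.* Put $\rho=D/(\varepsilon cm)$. We shall use
$$D\tilde\sigma\asymp\rho\sqrt{cn/\tilde n},\qquad1\le cn/\tilde n\le c,\tag{3.6}$$
$$H(t,t)=\frac{t(D-t)(n+\tilde n)}{n\tilde n(n+t)(\tilde n-t)}.\tag{3.7}$$
There are three cases.

*Case A: $\rho\to\infty$ and $\sqrt\lambda D/\tilde n\to\infty$.* Take $t=\tilde t=\lfloor K/\sqrt\lambda\rfloor$, which is $o(D)$. By (3.7), $IH(t,t)\asymp\omega\sqrt\lambda D/\tilde n$. This dominates $\Lambda$ by (3.4), and exceeds the error in (3.3) by a factor of order $\rho$. Thus $V(K+t,K-t)>V(K,K)$, a contradiction.

In the other two cases we first choose $k$, and then use the two strategies for which $(t,\tilde t)$ is $(\lceil k/2\rceil,\lfloor k/2\rfloor)$ or $(\lfloor k/2\rfloor,\lceil k/2\rceil)$. Call their values $V'$ and $V''$. Their two $H$ terms have sum
$$H^*=H(\lceil k/2\rceil,\lceil k/2\rceil)+H(\lfloor k/2\rfloor,\lfloor k/2\rfloor).$$

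*Case B: $\rho$ is bounded.* Then $1-1/c=\rho\varepsilon\to0$, so $D=o(n)$. By (3.6) we may assume $D\tilde\sigma\to d<\infty$. Take $k=\lfloor1/(2\mu)\rfloor$. We may assume $k\mu\to h\in[1/4,1/2]$, and then $k\tilde\sigma\to0$. By (3.5) and (1.1),
$$\frac\Lambda\omega\to\frac1{\sqrt{2\pi(1+\kappa^2)}}\sum_{j\ge1}\frac{1-\cos2\pi jh}{\pi^2j^2}\exp\Big(-\frac{2\pi^2j^2d^2}{1+\kappa^2}\Big)>0.$$
The error in (3.3) is $O(\varepsilon\omega)$. By (3.7), $IH^*\ge-C\omega\mu k^2/n\ge-C\omega/\alpha$.

*Case C: $\rho\to\infty$ and $\sqrt\lambda D/\tilde n$ is bounded.* Here $cm=D/(\rho\varepsilon)\le CD\sqrt\lambda/\rho=o(\tilde n)$. Thus $n\sim\tilde n\sim K$ and $D=O(K/\sqrt\lambda)=o(n)$. By (3.6), $D\tilde\sigma\to\infty$, and so $D\mu\to\infty$.

Let $k$ be the least integer with $k\ge D$ and $\{k\mu\}\in[1/4,3/4]$. Since $\mu\le1/2$, we have $k-D\le1+1/\mu$. Hence $k\sim D$ and $(k-D)\tilde\sigma\to0$. Now $g(k\mu)\ge3/16$, whereas $g(D\tilde\sigma z)$ averages to $1/6$ in the limit. By (3.5), $\liminf\Lambda/\omega>0$. The error in (3.3) is $O(\omega\mu D^2/(\rho\tilde n))=O(\omega/\rho)$, and $H^*\ge0$ by (3.7).

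In both Case B and Case C, (3.3) now gives
$$\liminf\ \big[V'+V''-2V(K,K)\big]/\omega>0.$$
The two $H$ terms differ by $O(n^{-2})$, so (3.3) and (3.4) give $V'-V''=O(\omega)$. Hence
$$(V'-V'')^2/(V'+V'')=O(\omega^2/\sigma)=o(\omega).$$
This contradicts Lemma 1. □

## 4. LARGE HORIZON CASE

We now fix the priors, with $(c+1)\min(\alpha,\beta)>1$, and let $N\to\infty$. Then $W=\int f\tilde f$ is finite. Let $\Theta$ have density $f\tilde f/W$, that is,
$$\Theta\sim Beta\big((c+1)\alpha-1,\ (c+1)\beta-1\big).$$
For integers $k$, define
$$G(k)=E\,g\big(k\Theta-D(\Theta-\mu)\big).$$
By (1.1) and the Riemann–Lebesgue lemma, $G(k)\to1/6$ as $|k|\to\infty$.

**Theorem 3.** For any choice of optimal strategies $(K_1^*,K_2^*)$,
$$G(K_1^*-K_2^*)\to\sup_kG(k)\qquad\text{as }N\to\infty.$$
In particular, if $\sup G>1/6$, then $K_1^*-K_2^*$ maximizes $G$ for all large $N$.

Proof: For a strategy $(K_1,K_2)$, write $n=m+K_1$ and $\tilde n=cm+K_2$. Expressing expected maxima through distribution functions gives
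$$R:=E\max(\theta_1,\theta_2)-\mu-V(K_1,K_2)=r(K_1)+\tilde r(K_2)+\int_0^1e_{K_1}\tilde e_{K_2},\tag{4.1}$$
where $r(K)=\int e_K\tilde F=E\max(\theta_1,\theta_2)-E\max(X_K,\theta_2)$, and $\tilde r$ is defined symmetrically.

We first estimate $r$. By Lemma 2, the graph of $u_{K_1+1}-u_{K_1}$ consists of triangles over the intervals $[(\alpha+i)/(n+1),(\alpha+i+1)/(n+1)]$, $0\le i\le K_1$. With $x=(\alpha+i)/n$, the $i$-th triangle has area $P_{K_1}(i)x(1-x)/[2(n+1)^2]$. The usual estimate for ratios of gamma functions gives
$$nP_{K_1}(i)=f(x)\Big[1+O\Big(\frac1{nx(1-x)}\Big)\Big].$$
On the $i$-th interval, $f(y)$, $\tilde f(y)$ and $y(1-y)$ are comparable to their values at $x$, and differ from them by relative errors of this same order. Put $J=\int y(1-y)f\tilde f$. The two uncovered end intervals contribute $O(W/n)$ to $J$. Hence
$$r(K_1)-r(K_1+1)=\int(u_{K_1+1}-u_{K_1})\tilde f=\frac J{2n(n+1)}+O(n^{-3}).$$
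Since $r(K)\to0$, we obtain
$$r(K_1)=\frac J{2n}+a(K_1),\qquad a(K_1)=O(n^{-2}),\qquad\Delta a(K_1)=O(n^{-3}).\tag{4.2}$$
The same holds for $\tilde r$, with the same $J$.

Now let $(K_1,K_2)$ be optimal. Comparison with arbitrarily large fixed strategies shows that $R\to0$. By Jensen's inequality $R\ge\max\{r(K_1),\tilde r(K_2)\}$, and $r,\tilde r$ are positive. Thus $K_1,K_2\to\infty$. By (4.1), (4.2) and Lemma 4,
$$R=(J/2+o(1))(1/n+1/\tilde n).$$
An optimal strategy minimizes $R$ among strategies with the same total, so $n/\tilde n\to1$.

Next we evaluate the last term of (4.1) along any sequence with $n\to\infty$ and $n/\tilde n\to1$. Lemma 4 bounds $n\tilde n|e_{K_1}\tilde e_{K_2}|$ by the integrable function $Cf\tilde f$, so we may insert its expansions. Terms containing exactly one factor $\psi$ tend to zero, since $\psi$ is periodic with mean zero. In the term containing two, the arguments differ by
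$$(ny-\alpha)-(\tilde ny-c\alpha)=(K_1-K_2)y-D(y-\mu).$$
This difference varies by $o(1)$ over a period of length $1/\tilde n$. Averaging over periods, and using $\int_0^1\psi(x)\psi(x+v)\,dx=\frac1{12}-\frac12g(v)$, we get
$$n\tilde n\int e_{K_1}\tilde e_{K_2}=C_0-\frac W2G(K_1-K_2)+o(1),\tag{4.3}$$
where $C_0$ depends only on the priors.

Finally fix an integer $j$, and let $T$ be the optimal total. Take two strategies whose difference of sample sizes is $j$. Let both have total $T$ if $T-j$ is even, and totals $T\pm1$ otherwise. Their coordinates are within $o(n)$ of the optimal ones, so the terms $a$ and $\tilde a$ in (4.2) change by $o(n^{-2})$.

The average of their two values of $1/n+1/\tilde n$ is $4/(T+m+cm)+O(n^{-3})$. For the optimal strategy this quantity is at least $4/(T+m+cm)$. Hence (4.1)–(4.3) give
$$V'+V''-2V\ge Wn^{-2}\big[G(j)-G(K_1^*-K_2^*)+o(1)\big],\qquad V'-V''=O(n^{-2}).$$
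The values $V'$ and $V''$ have a positive limit, so Lemma 1 yields $G(j)\le G(K_1^*-K_2^*)+o(1)$. This proves the first assertion. The second follows because $G(k)\to1/6$ as $|k|\to\infty$. □

The theorem covers symmetric priors with any $c$, including the example $\alpha=\beta=1$, $c=2$ discussed in (3). It also shows how unequal the allocation to identical arms is.

**Corollary 1.**

(a) If $\alpha=\beta\ge1$ and $c\ge1$, then $K_1^*\ne K_2^*$ for all large $N$.

(b) If $c=1$ and $\alpha=\beta>1$, then $|K_1^*-K_2^*|=1$ for all large $N$.

(c) If $c=1$ and $1/2<\alpha,\beta<1$, then $|K_1^*-K_2^*|\to\infty$.

Proof: (a) Here $\Theta\sim Beta(A,A)$ with $A=(c+1)\alpha-1\ge1$, and $G(0)=Eg(D|\Theta-\frac12|)$. It suffices to show $G(0)<\sup G$.

If $A<3/2$, then $D\le2(A-1)<1$. Also $|\Theta-\frac12|$ is stochastically no larger than a uniform variable on $[0,\frac12]$. Thus $G(0)<1/6\le\sup G$.

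If $A\ge3/2$, then $|\Theta-\frac12|$ has a strictly decreasing density, so its law is a non-degenerate mixture of uniform laws on intervals starting at $0$. The average of $g$ over $[0,l]$ is at most $3/16$, with equality only at $l=3/4$. So $G(0)<3/16$. For an odd $k$ with $|k-D|\le1$, however,
$$G(k)=\tfrac14-(k-D)^2Var(\Theta)\ge3/16.$$

(b) For $0<v<1/4$, the sets $\{y\in[0,1]:g(ky)>v\}$ have the same length for all $k\ne0$. Only for $|k|=1$ is this set an interval centered at $1/2$. The density of $\Theta$ decreases strictly with $|y-\frac12|$. Hence $G$ is maximized exactly at $k=\pm1$, and $G(1)>1/6$.

(c) The density $w$ of $\Theta$ is strictly convex, and $(g^2/12)''=\frac16-g$. Two integrations by parts, whose boundary terms vanish, give
$$\frac16-G(k)=\frac1{12k^2}\int_0^1w''(y)g(ky)^2dy>0\qquad(k\ne0).$$
Also $G(0)=0$. Thus $\sup G=1/6$ is not attained. □

We can now disprove the unrestricted conjecture.

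**Theorem 4.** Let $\alpha=20/39$, $\beta=10/13$ and $c=29/10$. For all sufficiently large $N$, every optimal strategy has $K_1=K_2$. The same holds for each $(\alpha,\beta,c)$ in a neighborhood of this point.

Proof: Here $\Theta\sim Beta(1,2)$, $D=95/39$ and $D\mu=38/39$. Put $h=1/39$ and $d=D-k$. Since $g$ is even and periodic,
$$G(k)=\int_0^12(1-y)\,g(h+dy)\,\mathrm dy.$$
The function $g^2/12$ is twice continuously differentiable, with second derivative $\frac16-g$. Taylor's formula with integral remainder therefore gives
$$G(k)=\frac16+\frac{g(h)(1-2h)}{3d}-\frac{g(h+d)^2-g(h)^2}{6d^2}.$$
For every integer $k$ we have $\{h+d\}=18/39$. Thus $g(h)=38/39^2$ and $g(h+d)=378/39^2$. With $j=39d=95-39k$,
$$9126\Big(G(k)-\frac16\Big)=\frac{2812}j-\frac{141440}{j^2}.$$

The right side is negative for $j<0$. For $j>0$ it increases up to $j=282880/2812\approx100.6$ and decreases afterwards. Its maximum over the admissible $j$ is therefore at $j=95$ or $j=134$, which correspond to $k=0$ and $k=-1$. The two values are
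$$\frac{125700}{9025}>13.9\qquad\text{and}\qquad\frac{235368}{17956}<13.2.$$
Hence $G(0)>\sup_{k\ne0}G(k)\ge1/6$, and Theorem 3 applies.

Finally, $G(k)$ is continuous in $(\alpha,\beta,c)$ uniformly in $k$, because $g$ is bounded and Lipschitz and the density of $\Theta$ is continuous in $L^1$. The strict inequality therefore persists in a neighborhood. □

## 5. DISCUSSION

The posterior means of the two arms lie on two lattices, and $G$ measures how well these lattices interlace where both priors have mass. For identical arms and equal samples they coincide, so $G(0)=0$. This is the redundancy that Yue (3) used to explain Pearson's conjecture. Theorems 1 and 2 show that equal allocation remains inferior, at every horizon, well beyond that case. For weak and skewed priors, however, equal samples can give the best interlacing, as in Theorem 4.

The proof of Theorem 2 does not give a numerical value for $\alpha_0$. Theorem 4 shows that $\alpha_0$ must exceed $20/39$. We do not know whether $\alpha_0=1$ suffices. In particular, for $\alpha=\beta=1$ we have proved the conjecture for every $N$ when $c\le4/3$, but only for sufficiently large $N$ when $c>4/3$.

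## BIBLIOGRAPHY

(1) Pearson, L. M. Treatment Allocation for Clinical Trials in Stages. Ph.D. Thesis, University of Minnesota, **1980**.

(2) Yue, J. C. Generalized Two-stage Bandit Problem. Communications in Statistics: Theory and Methods, **1999**, *28(9)*, 2261-2276.

(3) Yue, J. C. A Note on Optimal Strategies of a Generalized Two-stage Bandit Problem. Department of Statistics, National Chengchi University.

(4) Cheng, Y.; Berry, D. A. Optimal Designs for Clinical Trials in Stages. *Adaptive Designs*, IMS Lecture Notes–Monograph Series, **1995**, *25*.

(5) Hardwick, J.; Stout, Q. F. Optimal Few-stage Designs. Journal of Statistical Planning and Inference, **2002**, *104*, 121-145.

(6) Cheng, Y.; Su, F.; Berry, D. A. Choosing Sample Size for a Clinical Trial Using Decision Analysis. Biometrika, **2003**, *90(4)*, 923-936.

(7) Stallard, N.; Miller, F.; Day, S.; Hee, S. W.; Madan, J.; Zohar, S.; Posch, M. Determination of the Optimal Sample Size for a Clinical Trial Accounting for the Population Size. Biometrical Journal, **2017**, *59(4)*, 609-625.

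(8) Feit, E. M.; Berman, R. Test & Roll: Profit-Maximizing A/B Tests. Marketing Science, **2019**, *38(6)*, 1038-1058.

(9) Székely, G. J.; Rizzo, M. L. Energy Statistics: A Class of Statistics Based on Distances. Journal of Statistical Planning and Inference, **2013**, *143(8)*, 1249-1272.
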